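# A short proof of Sauvé's oracle inequality for histogram selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sauvé proved a non asymptotic risk bound for penalized least squares selection among a large family of histograms, when the errors only have exponential moments near 0. We give a short proof of this theorem, with the same penalty and the same constants. It rests on one observation: restricted to the event where the cell averages of the errors are bounded, their Laplace transform obeys a sub-Gaussian bound on the whole real line. A single exponential moment then replaces both deviation inequalities of the original proof. The argument also shows that the penalty need not depend on a bound for the regression function.

**Mathematics Subject Classification.** 62G08, 62G05.

**Keywords and phrases:** exponential moments, histograms, model selection, oracle inequalities, regression.

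## 1. Introduction

Let $x_1,\dots,x_n$ be deterministic points of a set $\mathcal X$, at which one observes
$$Y_i=s(x_i)+\varepsilon_i,\qquad 1\le i\le n. \tag{1}$$
The function $s:\mathcal X\to\mathbb R$ is unknown, and the errors $\varepsilon_i$ are i.i.d. with mean zero. Each partition $M$ of $\mathcal X$ yields a piecewise constant least squares estimator $\hat s_M$. Given a family $\mathcal M_n$ of partitions, one selects
$$\hat M\in\arg\min_{M\in\mathcal M_n}\left\{\|Y-\hat s_M\|_n^2+\mathrm{pen}(M)\right\},\qquad \|u\|_n^2=\frac1n\sum_{i=1}^n u_i^2 .$$
The question is which penalties make the risk of $\hat s_{\hat M}$ comparable with the smallest risk in the family.

For families of exponential complexity, an answer was given by Birgé and Massart [3] for Gaussian errors, and by Baraud, Comte and Viennet [2] for sub-Gaussian errors. Sauvé [8] treated histograms when the Laplace transform of the errors is only finite near 0. Baraud [1] then covered more general linear models by generic chaining, without any bound on $s$. His penalty exceeds $18^2\sigma^2|M|/n$, so his result does not contain that of [8], where the coefficient of $\sigma^2|M|/n$ can be arbitrarily close to 1.

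The proof in [8] is the simplest we know of that reaches these constants. It uses two deviation inequalities. The first concerns a linear form in the errors and comes from inverting a Cramér transform. The second concerns a truncated $\chi^2$ type statistic and is obtained by integrating a tail bound, estimating moments of all orders and applying Bernstein's inequality. (Cleynen and Lebarbier [5] take the same route for exponential families.) Three families of tail bounds are then summed over the models and integrated.

Here all this is replaced by the inequality
$$\mathbb E\left(e^{\langle u,\varepsilon\rangle^2/(3\sigma^2)}\,\mathbf 1_\Omega\right)\le 3,$$
where $u$ is any unit vector that is constant on the cells of the finest partition, and $\Omega$ is the event that the averages of the errors on these cells are bounded. Its proof takes a few lines. We apply it to the normalized indicators of the cells of $M$ and to the direction of the bias, and we work directly with expectations. No concentration theorem is used.

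Several ingredients are borrowed. The event $\Omega$, the starting decomposition of the criterion and the use of Cauchy–Schwarz outside $\Omega$ come from [8]; a similar truncation appears in Castellan [4]. Linearizing a square by a Gaussian integral is classical; see Hsu, Kakade and Zhang [7] for sub-Gaussian vectors and Spokoiny [9] for local exponential moments. Treating the direction of the bias as one more coordinate is familiar from the Gaussian case [6, Chapter 2]. The step that shortens the proof is inequality (7) below. It is elementary, but we know of no earlier use of it in this problem.

Section 2 fixes the notation and Section 3 states the theorem. The exponential moment inequality is stated in Section 4 and proved in Section 5. Section 6 deduces the theorem.

## 2. The statistical framework

### 2.1. The random perturbations

The errors are assumed to satisfy, for some $b\ge0$ and $\sigma>0$,
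$$\log\mathbb E\left(e^{\lambda\varepsilon_i}\right)\le\frac{\sigma^2\lambda^2}{2(1-b|\lambda|)}\qquad\text{whenever } b|\lambda|<1. \tag{2}$$
We only need two consequences of (2). Letting $\lambda\to0$ gives $\mathbb E(\varepsilon_i^2)\le\sigma^2$. Moreover,
$$\mathbb E\left(e^{\lambda\varepsilon_i}\right)\le e^{2\sigma^2\lambda^2/3}\qquad\text{whenever } 4b|\lambda|\le1. \tag{3}$$

### 2.2. The piecewise constant estimators

Functions on $\mathcal X$ are identified with their vectors of values at the design points. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the usual scalar product and norm of $\mathbb R^n$, so that $\|\cdot\|^2=n\|\cdot\|_n^2$. The number of cells of a partition $M$ is $|M|$, and the number of indices $i$ such that $x_i$ lies in a cell $J$ is $|J|$. All cells considered have $|J|\ge1$.

The space $S_M$ of functions that are constant on each cell of $M$ has the orthonormal basis $\varphi_J=\mathbf 1_J/\sqrt{|J|}$, $J\in M$. Let $\hat s_M$, $s_M$ and $\varepsilon_M$ be the orthogonal projections of $Y$, $s$ and $\varepsilon$ onto $S_M$. Then $\hat s_M=s_M+\varepsilon_M$ and
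$$\|s-\hat s_M\|^2=\|s-s_M\|^2+\|\varepsilon_M\|^2,\qquad \|\varepsilon_M\|^2=\sum_{J\in M}\langle\varphi_J,\varepsilon\rangle^2. \tag{4}$$

## 3. The main theorem

Fix a partition $M_0$, and suppose that each cell of each $M\in\mathcal M_n$ is a union of cells of $M_0$. Thus $S_M\subset S_{M_0}$. When $b>0$ we take $n\ge2$, so that the bound below is defined.

**Theorem 3.1** (Sauvé [8]). *Assume (2). If $b>0$, assume also that $\|s\|_\infty\le R$ and that $|I|\ge(\log n)^2$ for every $I\in M_0$. Let $(w_M)_{M\in\mathcal M_n}$ be nonnegative weights with $\sum_M e^{-w_M}\le\Sigma$, and let $\theta\in(0,1)$ and $K>2-\theta$. If, for every $M\in\mathcal M_n$,*
$$\mathrm{pen}(M)\ge K\frac{\sigma^2}{n}|M|+8\sqrt2(2-\theta)\frac{\sigma^2}{n}\sqrt{|M|w_M}+\left\{\left(4(2-\theta)+\frac2\theta\right)\frac{\sigma^2}{n}+\frac4{\sqrt\theta}\frac{Rb}{n}\right\}w_M, \tag{5}$$
*then*
$$\begin{aligned}\mathbb E\left(\|s-\hat s_{\hat M}\|_n^2\right)\le{}&\frac1{1-\sqrt\theta}\inf_M\left\{\|s-s_M\|_n^2+\mathrm{pen}(M)\right\}\\&+\frac1{1-\theta}\left\{8(2-\theta)\left(1+\frac{8(2-\theta)}{K+\theta-2}\right)+\frac4\theta+\frac2{\sqrt\theta}\right\}\frac{\sigma^2}{n}\Sigma\\&+\frac{12}{1-\theta}\frac{Rb}{n}\Sigma+C(b,\sigma^2,R)\frac{\mathbf 1_{b\ne0}}{n(\log n)^3},\end{aligned} \tag{6}$$
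*with a constant $C(b,\sigma^2,R)$ depending on its three arguments alone.*

**Remark 3.2.** The proof gives more; see (8) and (9). The terms containing $Rb$ can be deleted from both (5) and (6). Once $n$ reaches a threshold depending only on $b/\sigma$, the last term of (6) and the assumption $\|s\|_\infty\le R$ can be deleted too.

From now on we take $\sigma=1$. The general case follows on dividing $Y$, $s$, $b$ and $R$ by $\sigma$, and the penalty by $\sigma^2$.

## 4. An exponential moment inequality

For a cell $I\in M_0$, put $T_I=\sum_{x_i\in I}\varepsilon_i$. For a union $A$ of cells of $M_0$, put
$$\Omega_A=\left\{6b\,|T_I|\le|I|\ \text{ for every } I\in M_0 \text{ with } I\subset A\right\},\qquad \Omega=\Omega_{\mathcal X}.$$
The event $\Omega_A$ contains $\Omega$ and depends only on the errors located in $A$. When $b=0$, it is the whole probability space.

**Lemma 4.1.** *If $u\in S_{M_0}$ vanishes outside $A$ and $\|u\|\le1$, then*
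$$\mathbb E\left(e^{\langle u,\varepsilon\rangle^2/3}\,\mathbf 1_{\Omega_A}\right)\le3.$$

For sub-Gaussian errors, such a bound follows by averaging the Laplace transform over a Gaussian parameter $\lambda$. The obstacle here is that (3) holds only for small $\lambda$. In [9], the Gaussian integral is restricted to a bounded set and the lost mass is estimated. We show instead that the indicator removes the restriction on $\lambda$.

## 5. Proof of Lemma 4.1

For each $I\in M_0$,
$$\mathbb E\left(e^{\lambda T_I}\mathbf 1_{\Omega_I}\right)\le e^{2\lambda^2|I|/3}\qquad\text{for all }\lambda\in\mathbb R. \tag{7}$$
Indeed, if $4b|\lambda|\le1$, this follows from (3). If $4b|\lambda|>1$, it holds pointwise, because on $\Omega_I$ we have $\lambda T_I\le|\lambda||I|/(6b)\le2\lambda^2|I|/3$.

Let $u_I$ be the value of $u$ on $I$. Apply (7) at $\lambda u_I$ and multiply over the cells $I\subset A$. By independence,
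$$\mathbb E\left(e^{\lambda\langle u,\varepsilon\rangle}\mathbf 1_{\Omega_A}\right)\le e^{2\lambda^2/3}\qquad\text{for all }\lambda\in\mathbb R.$$
Now integrate in $\lambda$ against the law $\mathcal N(0,2/3)$. The left side becomes $\mathbb E\big(e^{\langle u,\varepsilon\rangle^2/3}\mathbf 1_{\Omega_A}\big)$, and the right side becomes $(1-8/9)^{-1/2}=3$. $\square$

## 6. Proof of the theorem

Put $r=\sqrt\theta$, $a=2-\theta$, $\eta=K/a-1>0$, $p(M)=n\,\mathrm{pen}(M)$ and
$$q_M=(1+\eta)|M|+6\sqrt{3|M|w_M}+3w_M .$$
Since $6\sqrt3\le8\sqrt2$ and $3/r\le1+2/r^2\le a+2/\theta$, condition (5) implies
$$p(M)\ge a\,q_M+3w_M/r. \tag{8}$$
We show that, under (8) and for any $s$,
$$(1-r)\,\mathbb E\|s-\hat s_{\hat M}\|^2\le\inf_M\left\{\|s-s_M\|^2+p(M)\right\}+B\,\Sigma,\qquad B=2a+\frac{10a}\eta+\frac5r, \tag{9}$$
provided that $b=0$ or that $n$ is at least some $n_0=n_0(b)$.

We may assume $s\in S_{M_0}$. Indeed, replacing $s$ by $s_{M_0}$ changes neither the estimators nor the minimizers of the criterion, and it lowers $\|s-\hat s_M\|^2$ and $\|s-s_M\|^2$ by the same amount $\|s-s_{M_0}\|^2$.

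**The criterion.** Let $\xi_M=\langle s-s_M,\varepsilon\rangle/\|s-s_M\|$, with $\xi_M=0$ if $s=s_M$. The partition $\hat M$ minimizes
$$\Gamma_M=\|Y-\hat s_M\|^2-\|\varepsilon\|^2+p(M)=\|s-s_M\|^2+2\|s-s_M\|\,\xi_M-\|\varepsilon_M\|^2+p(M).$$
Each $\xi_M$ is centered, so $\mathbb E(\Gamma_{\hat M})$ is at most the infimum in (9). On the other hand, (4), (8) and the inequalities $2xy\ge-rx^2-y^2/r$ and $2-r\le a$ give
$$(1-r)\|s-\hat s_M\|^2\le\Gamma_M+\Delta_M,\qquad \Delta_M=a\left(\|\varepsilon_M\|^2-q_M\right)+\frac1r\left(\xi_M^2-3w_M\right).$$
To obtain (9), it is therefore enough to prove that $\mathbb E(\Delta_{\hat M})\le B\Sigma$.

**On $\Omega$.** Fix $M$. The variables $Z_J=\frac13\langle\varphi_J,\varepsilon\rangle^2\mathbf 1_{\Omega_J}$, $J\in M$, are independent. They satisfy $\mathbb E(Z_J)\le1/3$ and, by Lemma 4.1, $\mathbb E(e^{Z_J}-1)\le3$. For $z\ge0$ and $0<t\le1$, the exponential series gives $e^{tz}\le1+tz+t^2(e^z-1)$. Hence
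$$\mathbb E\left(e^{t\|\varepsilon_M\|^2/3}\mathbf 1_\Omega\right)\le\prod_{J\in M}\mathbb E\left(e^{tZ_J}\right)\le e^{|M|(t/3+3t^2)}. \tag{10}$$
Choose $t=\min\big\{1,\ \eta/9+\sqrt{w_M/(3|M|)}\big\}$. Then
$$9t|M|\le\eta|M|+3\sqrt{3|M|w_M},\qquad \frac{3w_M}t\le3w_M+3\sqrt{3|M|w_M},\qquad\frac1t\le1+\frac9\eta .$$
The first two inequalities give $|M|+9t|M|+3w_M/t\le q_M$, so the right side of (10) is at most $e^{tq_M/3-w_M}$.

We now use the bound $x_+\le e^{\lambda x-1}/\lambda$, valid for $\lambda>0$. With $\lambda=t/3$, it yields
$$\mathbb E\left(\left(\|\varepsilon_M\|^2-q_M\right)_+\mathbf 1_\Omega\right)\le\frac3{et}\,e^{-w_M}\le\left(2+\frac{10}\eta\right)e^{-w_M}.$$
With $\lambda=1/3$ and Lemma 4.1, which applies to $\xi_M$ because $s-s_M\in S_{M_0}$, it yields
$$\mathbb E\left(\left(\xi_M^2-3w_M+1\right)_+\mathbf 1_\Omega\right)\le9e^{-2/3}e^{-w_M}\le5e^{-w_M}.$$
Multiplying these two bounds by $a$ and $1/r$ and summing over $M$, we get
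$$\mathbb E\left(\left(\Delta_{\hat M}+1/r\right)\mathbf 1_\Omega\right)\le B\Sigma. \tag{11}$$

**Outside $\Omega$.** We always have $\Delta_{\hat M}+1/r\le(3\|\varepsilon\|^2+1)/r$. So (11) gives $\mathbb E(\Delta_{\hat M})\le B\Sigma$ as soon as
$$\mathbb E\left(\left(3\|\varepsilon\|^2+1\right)\mathbf 1_{\Omega^c}\right)\le1. \tag{12}$$
If $b=0$, the event $\Omega^c$ is empty. If $b>0$, Markov's inequality and (3) at $\lambda=\pm1/(8b)$ give
$$\mathbb P(\Omega^c)\le\sum_{I\in M_0}2e^{-|I|/(96b^2)}\le2n\,e^{-(\log n)^2/(96b^2)},$$
which tends to 0 faster than any power of $1/n$. Also $\mathbb E\|\varepsilon\|^4\le n^2\,\mathbb E(\varepsilon_1^4)$, and (3) bounds $\mathbb E(\varepsilon_1^4)$ in terms of $b$ alone. By Cauchy–Schwarz, (12) holds for all $n\ge n_0$, where $n_0\ge2$ depends only on $b$. This proves (9).

**Conclusion.** Divide (9) by $n(1-r)$. Since $1/(1-r)\le2/(1-\theta)$ and $8/r\le4+4/\theta\le 4a+4/\theta$,
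$$\frac B{1-r}\le\frac1{1-\theta}\left\{4a+\frac{20a}\eta+\frac{10}r\right\}\le\frac1{1-\theta}\left\{8a\left(1+\frac8\eta\right)+\frac4\theta+\frac2r\right\}.$$
As $1/\eta=(2-\theta)/(K+\theta-2)$, this gives (6) without its last two terms.

There remains the case $b>0$ and $n<n_0$. By (4), the risk is at most $\|s\|_n^2+\mathbb E\|\varepsilon\|_n^2\le R^2+1$. Thus (6) holds with $C=(R^2+1)\,n_0(\log n_0)^3$. $\square$

**Remark 6.1.** Inequality (7) inflates the variance by a factor $4/3$. This loss does not reach the coefficient of $|M|$ in the penalty, because the first order term in (10) uses only $\mathbb E(\varepsilon_i^2)\le1$, and Lemma 4.1 enters at second order. This is why a single truncation level serves for all $\theta$ and $K$, and why $n_0$ and $C$ do not depend on them.
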